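# The Cost of Verifying a Known Global Maximum

Claude

*Autonomous unpublished manuscript*

We count the function and gradient evaluations needed to verify that a given point is a global maximizer on the cube $[0,1]^m$, when an upper bound on the second derivatives is known. The benchmark is $N$, the least number of evaluations whose upper envelope proves this to accuracy $\epsilon$; the algorithm is allowed accuracy $2\epsilon$. The dimension is fixed, and we ignore powers of $\log N$ and $\log(G/\epsilon)$, where $G$ bounds the gradient. In four dimensions the worst-case cost is $N^{3/2}$. More generally, for $N\le R\le N^{3/2}$, finding a proof that keeps only $R$ of the evaluations costs $N^3/R$. In $m\ge4$ dimensions the exponent of $N$ lies between $\sqrt{m/8}$ and $(\lceil m/2\rceil+1)/2$. The upper bounds are deterministic. The lower bounds hold for randomized algorithms when $\epsilon\le N^{-2}$ and $G\ge N^3$.

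## 1. Introduction

Let $f$ be differentiable on a neighborhood of $X=[0,1]^m$, with maximum $f_\star$ on $X$. Suppose a constant $K>0$ is known for which

$$f(x)\le h_y(x):=f(y)+\nabla f(y)'(x-y)+K\|x-y\|^2\qquad\text{for all }x,y\in X. \tag{1}$$

An evaluation of $f$ and $\nabla f$ at $y$ then gives a paraboloid $h_y$ lying above $f$. Breiman and Cutler [3] evaluate repeatedly where the minimum of these paraboloids is highest, until its height is close to the best value found. They report that an occasional local search shortens the process considerably. We ask how much work remains when the local search is perfect, so that a global maximizer is supplied free.

Dividing by $K$, we take $K=1$. For $G\ge1$, let $\mathcal F(G)$ be the class of functions satisfying (1) and $\|\nabla f\|\le G$ on $X$. The *envelope* of a finite set $Y\subset X$ is $B_Y=\min_{y\in Y}h_y$. For $0<\epsilon\le1$, call $Y$ an *$\epsilon$-certificate* if $B_Y\le f_\star+\epsilon$ on $X$, and let $N(f,\epsilon)$ be the least size of one. Given a maximizer and a bound $N\ge N(f,\epsilon)$, the task is to find a $2\epsilon$-certificate. We count the evaluations made, $Q$, and the evaluations kept in the certificate, $R$.

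Section 2 reviews earlier work. It also shows that the algorithm of [3], started at a maximizer, can need a power of $1/\epsilon$ evaluations while $N$ stays bounded. Sections 3 and 4 give an algorithm which needs

$$N^{(\lceil m/2\rceil+1)/2}$$

evaluations, up to a power of $\log(G/\epsilon)$. This is nearly linear for $m\le2$, and is $N^{3/2}$ for $m=3,4$.

Section 5 contains the main result, a lower bound for all algorithms. If $m\ge4$, $N$ is large, $\epsilon\le N^{-2}$, $G\ge N^3$ and $R\ge N$, then

$$QR\ge N^3/(\ln N)^{11}.$$

In four dimensions our algorithm attains this trade-off, up to logarithms, throughout $N\le R\le N^{3/2}$. The exponent $3/2$ is therefore exact there. It comes from the extremal configurations for the Szemerédi–Trotter theorem on points and lines. In higher dimensions we obtain an exponent of at least $\sqrt{m/8}$, so no single power of $N$ suffices in all dimensions. We do not determine the exponent for $m=3$ or $m\ge5$.

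Throughout, $c$ and $C$ are positive constants depending only on $m$. Their values may change from line to line.

## 2. Background

### 2.1 Envelopes and Certificates

Optimization by envelopes goes back to Piyavskii [15]. For Lipschitz functions of one variable, Hansen, Jaumard and Lu [10] showed that his method is within a constant factor of the shortest certificate. Bachoc, Cesari and Gerchinovitz [1] determined the cost of certified Lipschitz optimization in any fixed dimension, up to a logarithm, when the Lipschitz constant is overestimated. Zhao [17] treats randomized algorithms and noise. In the noiseless setting, these lower bounds count the places where a peak could be concealed. Ours has a different source: a short certificate exists, and the cost lies in locating it. We know of no published bounds in terms of $N(f,\epsilon)$ for verification under (1).

The closest algorithmic work we know is that of Har-Peled, Jones and Rahul [11]. They use centerpoints and separation queries to classify points against an unknown convex body in two and three dimensions. Our doubling and deletion of weights follows Littlestone [12]; doubling was applied to geometric covering by Clarkson [6] and by Brönnimann and Goodrich [4]. We combine these ideas with an incidence theorem of Chan and Har-Peled [5].

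The lower bound uses Elekes's grid [7], which attains the Szemerédi–Trotter bound [16]. In higher dimensions we thin the slopes at random, in the manner of Brass and Knauer [2]. Squaring the equation of a line to obtain a halfspace in five dimensions is an idea of Erickson [8]; see also [5, Remark 3.11].

By a *paraboloid* we always mean $\|x\|^2$ plus an affine function. A paraboloid is *valid* if it is at least $f$ on $X$. The following lemma lets us exhibit certificates without naming their points.

**Lemma 2.1.** *If $g$ is a valid paraboloid, there is $y\in X$ with $h_y\le g$ on $X$.*

*Proof.* Let $y$ minimize $g-f$ on $X$. For $x\in X$,

$$g(x)-h_y(x)=(g-f)(y)+\nabla(g-f)(y)'(x-y),$$

and both terms are nonnegative. ∎

### 2.2 An Illustration

After evaluating at $Y=\{x_1,\dots,x_n\}$, the algorithm of [3] chooses $x_{n+1}$ to maximize $B_Y$. The next example resembles the standard example of slow convergence for Kelley's cutting plane method [14].

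**Proposition 2.1.** *Let $m\ge2$ and let $\epsilon$ be small. There is $f\in\mathcal F(1)$, maximized at the center of $X$, with $N(f,\epsilon)\le C$, on which this algorithm, started at the center, needs at least $c\epsilon^{-(m-1)/4}$ evaluations to obtain a $2\epsilon$-certificate.*

*Proof.* Move the origin to the center of $X$ and put $\rho=2\sqrt\epsilon$. Let $f(x)=-\psi(\|x\|)$, where $\psi$ is convex and continuously differentiable, vanishes on $[0,\rho-\rho^2]$, and has slope 1 on $[\rho,\infty)$. Then $f$ is concave, $f\in\mathcal F(1)$ and $f_\star=0$.

For every $v$, the paraboloids $\|x-v\|^2$ and $\rho\pm x_i+\|x-v\|^2$ are valid. Boundedly many of the first kind have minimum at most $\epsilon$ on $\|x\|_\infty\le2\rho$. For the second kind, let $v$ range over the points of $(2m)^{-1}\mathbb Z^m$ in $X$. The nearest such point to $x$ has $\|x-v\|^2\le\|x\|_\infty/4$, so the minimum is negative when $\|x\|_\infty\ge2\rho$. Lemma 2.1 gives $N(f,\epsilon)\le C$.

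The first evaluation gives $h_0(x)=\|x\|^2$. If $\|y\|\ge\rho$, $u=y/\|y\|$ and $\|v\|=1$, then

$$h_y(\rho v)\ge\rho(1-u'v)-\rho^2.$$

This is at least $\rho^2$ unless $v$ lies in the cap $u'v>1-2\rho$, whose measure is at most $C\rho^{(m-1)/2}$.

Suppose $x_2,\dots,x_n$ have norm at least $\rho$ and $n<c\rho^{-(m-1)/2}$. Some $v$ escapes all their caps, so $\max B_Y\ge\rho^2>2\epsilon$. Since $B_Y\le h_0$, we also have $\|x_{n+1}\|\ge\rho$. The result follows by induction. ∎

On this example the algorithm below needs only a power of $\log(1/\epsilon)$ evaluations.

## 3. The General Algorithm

The algorithm guesses paraboloids and tests whether they are valid. A test is a concave maximization, so it takes few evaluations. A successful test disposes of the points where the paraboloid is low. A failed test excludes a halfspace of other guesses. We place weights on the possible guesses and choose each test so that either outcome makes substantial progress.

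### 3.1 Definitions and Notation

Fix $G$, $\epsilon$ and $N$. An algorithm receives a point $\hat x\in X$, and may be adaptive and randomized.

**Definition 3.1 (verifier, tester).** *A $(Q,R)$-verifier makes at most $Q$ evaluations and returns at most $R$ of the evaluated points. Whenever $f\in\mathcal F(G)$, $N(f,\epsilon)\le N$ and $f(\hat x)=f_\star$, these form a $2\epsilon$-certificate with probability at least $2/3$.*

*A $Q$-tester makes at most $Q$ evaluations and then accepts or rejects. Under the same three conditions it accepts with probability at least $2/3$. Whenever $f\in\mathcal F(G)$ and $f_\star>f(\hat x)+2\epsilon$, it accepts with probability at most $1/3$.*

A tester need not construct an envelope, so a lower bound for testers does not depend on the form of the proof.

Put $s=\lceil m/2\rceil$, $\delta=\epsilon/3$ and $L=1+\ln(G/\epsilon)$. In Sections 3 and 4 we subtract a constant so that $f(\hat x)=0$. For $p\in\mathbb R^{m+1}$ let

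$$g_p(x)=\|x\|^2+p_0+p_1x_1+\dots+p_mx_m.$$

The coefficients of every $h_y$ are at most $CG$ in absolute value. Rounding them up to multiples of $\delta/(m+1)$ shows that there is a fixed set $\mathcal P\subset[-CG,CG]^{m+1}$, with $\ln|\mathcal P|\le CL$, such that

$$\text{for each }y\in X\text{, some }p\in\mathcal P\text{ has }h_y\le g_p\le h_y+\delta\text{ on }X. \tag{2}$$

Let $U_0\subset X$ be a finite set within distance $\delta/(G+2\sqrt m)$ of every point of $X$, with $\ln|U_0|\le CL$.

**Definition 3.2 (cover).** *The vector $p$ covers $x$ if $g_p(x)\le\epsilon+\delta$.*

The vectors covering a given point form a closed halfspace in $\mathbb R^{m+1}$.

### 3.2 Testing a Paraboloid

We use the center of gravity method [14]. By Grünbaum's theorem [9], a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.

**Lemma 3.1.** *Let $p\in\operatorname{conv}\mathcal P$. With at most $CL$ evaluations one can find either*

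*(i) a point $y\in X$ with $f(y)>g_p(y)$, or*

*(ii) at most $m+1$ evaluated points whose envelope is at most $g_p+\delta$ on $X$.*

*Proof.* Let $Y$ be the set of points evaluated so far in this test, with $B_\emptyset=+\infty$. The functions $h_y-g_p$ are affine, with gradients of norm at most $CG$. Hence $D=\{x\in X:B_Y(x)\ge g_p(x)\}$ is convex.

Suppose $B_Y(x_0)>g_p(x_0)+\delta$ for some $x_0\in X$. Then $D$ contains $x_0+(c\delta/G)(X-x_0)$, so its volume is at least $(c\delta/G)^m$. Evaluate at the centroid $y$ of $D$. If (i) fails, then $h_y-g_p$ is nonpositive at $y$. Either it is constant, and $h_y\le g_p$ everywhere, or adding $y$ to $Y$ multiplies the volume of $D$ by at most $1-1/e$.

Thus within $CL$ evaluations we obtain (i), or $B_Y\le g_p+\delta$ on $X$. In the latter case the convex sets $\{x\in X:h_y(x)>g_p(x)+\delta\}$, $y\in Y$, have empty intersection. By Helly's theorem, so do at most $m+1$ of them. ∎

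### 3.3 Choosing the Paraboloid

We need the following result [5, Lemmas 3.10 and 3.12]. Note that $s=\lfloor(m+1)/2\rfloor$.

**Theorem 3.1 (Chan and Har-Peled).** *Take $n_1$ points and $n_2$ halfspaces in $\mathbb R^{m+1}$ such that no $\ell$ of the halfspaces have $\ell$ of the points in common. The number of pairs in which the point lies in the halfspace is at most*

$$C\left(\ell^{2/(s+1)}(n_1n_2)^{s/(s+1)}+\ell(n_1+n_2)\right),$$

*where $C$ does not depend on $\ell$.*

**Lemma 3.2.** *Let $W$ and $k$ be positive integers with $k\le W^{s-1}$. Give $\mathcal P$ nonnegative rational weights $w$ of total at most $W$. Let $U\subset X$ be finite and nonempty, and suppose each of its points is covered by vectors of total weight at least 1. Then there are $A\subset\mathcal P$ and $V\subset U$ such that every member of $A$ covers every member of $V$, and*

$$w(A)\ge\frac{c_0}{k},\qquad |V|\ge\frac{c_0k}{W^s}|U|,$$

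*where $c_0>0$ depends only on $m$.*

*Proof.* Bring the total weight up to $W$ by adding a vector which covers no point of $U$. Let $c_0$ be a small rational number. Choose positive integers with

$$\ell/n_1=c_0/(kW),\qquad \ell/n_2=c_0k/W^s,$$

and so divisible that we can take $n_1w(p)/W$ copies of each vector $p$ and $n_2/|U|$ copies of the halfspace of each $x\in U$. By enlarging the halfspaces slightly and then perturbing, we make the copies distinct without changing any incidence.

At least a fraction $1/W$ of the $n_1n_2$ pairs are incident. The bound of Theorem 3.1, divided by $n_1n_2$, is

$$C\left(\Big(\frac{\ell^2}{n_1n_2}\Big)^{1/(s+1)}+\frac{\ell}{n_1}+\frac{\ell}{n_2}\right)\le\frac{C\,(c_0^{2/(s+1)}+2c_0)}{W},$$

which is less than $1/W$ for small $c_0$. So some $\ell$ halfspaces have $\ell$ points in common. Their originals give $V$ and $A$. ∎

We test a *centerpoint* of the weighted set $A$. This is a vector $\bar p$ such that every closed halfspace containing $\bar p$ contains at least $1/(m+2)$ of the weight of $A$. It exists by the centerpoint theorem [13]. It lies in $\operatorname{conv}A$, and therefore covers every point of $V$.

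## 4. Detailed Description of the Algorithm

The inputs are $\hat x$, $G$, $\epsilon$, $N$ and an integer $k$ with $1\le k\le N^{s-1}$. Put $W=1+N\lceil\log_2|\mathcal P|\rceil$.

1. **Initialize.** Evaluate $f(\hat x)$. Set $U=U_0$, $Y=\emptyset$, and $w(p)=1/|\mathcal P|$ for all $p\in\mathcal P$.

2. **Raise the weights.** While the vectors covering some $x\in U$ have total weight less than 1, double their weights. If this would be the $W$th doubling of the run, stop and report failure instead.

3. **Choose a paraboloid.** Find $A$ and $V$ as in Lemma 3.2, and a centerpoint $\bar p$ of $A$.

4. **Test it.** Apply Lemma 3.1 to $\bar p$.

   (i) If a point $y$ with $f(y)>g_{\bar p}(y)$ is found, set $w(p)=0$ for every $p$ with $g_p(y)<f(y)$.

   (ii) Otherwise add the at most $m+1$ points obtained to $Y$, and remove $V$ from $U$.

5. **Check for completion.** If $U$ is empty, return $Y$. Otherwise go to step 2.

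**Theorem 4.1 (upper bound).** *For every $f\in\mathcal F(G)$ and $\hat x\in X$, the algorithm makes at most $Q$ evaluations and keeps at most $R$ points, where*

$$Q=C\Big(kN+\frac{N^s}{k}\Big)L^{s+2},\qquad R=C\,\frac{N^s}{k}\,L^{s+1}.$$

*Any set $Y$ it returns has $B_Y\le f(\hat x)+2\epsilon$ on $X$. It does not report failure if $f(\hat x)=f_\star$ and $N(f,\epsilon)\le N$. It is therefore a deterministic $(Q,R)$-verifier and gives a deterministic $Q$-tester.*

*Proof.* The initial weight is 1 and each doubling adds less than 1. So the total weight ever created is at most $W\le CNL$, and Lemma 3.2 applies in step 3.

Step 4(i) removes all weight from the halfspace $\{p:g_p(y)\le g_{\bar p}(y)\}$. This contains $\bar p$, so its weight was at least $c_0/((m+2)k)$. Hence step 4(i) occurs at most $CkW$ times. Step 4(ii) removes at least a fraction $c_0k/W^s$ of $U$, so it occurs at most $CW^sL/k$ times. Each test takes at most $CL$ evaluations. This gives $Q$ and $R$.

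When $x$ is removed from $U$, we have $B_Y(x)\le g_{\bar p}(x)+\delta\le\epsilon+2\delta$. Every $h_y$ has Lipschitz constant at most $G+2\sqrt m$ on $X$. So on completion $B_Y\le\epsilon+3\delta=2\epsilon$ throughout $X$.

Finally, suppose $f_\star=0$ and $N(f,\epsilon)\le N$. By (2), at most $N$ vectors of $\mathcal P$, all with valid paraboloids, together cover $X$. Their weights are never set to zero. Each doubling doubles the weight of one of them while that weight is below 1. This can happen at most $\lceil\log_2|\mathcal P|\rceil$ times to each, so a $W$th doubling is never called for. ∎

**Corollary.** *With $k=\lceil N^{(s-1)/2}\rceil$, the algorithm makes at most $CN^{(s+1)/2}L^{s+2}$ evaluations.*

If $N(f,\epsilon)$ is unknown, trying $N=1,2,4,\dots$ gives the bound of the corollary with $N=N(f,\epsilon)$. Only evaluations are counted here; we make no claim that step 3 is practical.

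## 5. Lower Bounds

We first describe the construction in four dimensions, ignoring logarithms. About $N$ known paraboloids, the *walls*, keep the function below its claimed maximum except in tiny holes. The holes correspond to the $N^{3/2}$ points of a planar grid. Each of $N^{3/2}$ lines has a paraboloid, its *plank*, which closes the holes on that line, at most $\sqrt N$ of them. A hidden random set of about $N$ planks is used in defining the function, and these close every hole.

The planks are masked by their own averages, the *decoys*. An evaluation then gives information about only a few planks, so finding a hidden one takes about $\sqrt N$ evaluations. A decoy closes at most one hole. Either way, the algorithm pays about one evaluation per hole.

### 5.1 A Grid and Its Hyperplanes

Fix integers $d\ge2$ and $1\le j\le d-1$. The four-dimensional case is $d=2$, $j=1$. From now on $N$ is sufficiently large in terms of the dimension. Put

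$$\lambda=\ln N,\qquad t=\lceil d^2\log_2N\rceil+2,$$

and let $a,b$ be positive integers with

$$b\ge\lambda^5,\qquad \frac{N}{2\lambda^2}\le T:=ab\le\frac{N}{\lambda^2}. \tag{3}$$

Define

$$\Gamma=\{0,b,2b,\dots,ab\}^{d-1}\times\{0,1,\dots,T\},\qquad u_0=(0,\dots,0,T),\qquad \Gamma_1=\Gamma\setminus\{u_0\}.$$

Then $|\Gamma_1|\ge T(a+1)^{d-1}$. The known maximum will be placed at the hole of $u_0$.

**Lemma 5.1.** *There are an integer $\Delta\ge b^{d-j}/2$ and a set $\mathcal H$ of $dT\Delta$ hyperplanes in $\mathbb R^d$ such that:*

*(i) each point of $\Gamma_1$ lies on exactly $\Delta$ of them, and $u_0$ on none;*

*(ii) each contains at most $|\Gamma_1|/T$ points of $\Gamma$;*

*(iii) any $t$ of them have at most $|\Gamma_1|/(Ta^j)$ points of $\Gamma$ in common;*

*(iv) if $u\in\Gamma$ is not on $H\in\mathcal H$, then $\operatorname{dist}(u,H)\ge d^{-1/2}$.*

*Proof.* Form a set $\Lambda$ by keeping each point of the box $\{1,\dots,b\}^{d-1}$ independently with probability $b^{1-j}$. By Chebyshev's inequality, $|\Lambda|<b^{d-j}/2$ has probability at most $4/b$.

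An affine subspace of dimension $i$ projects injectively onto some $i$ coordinates, so it contains at most $b^i$ points of the box. If $i<j$, it contains $t$ points of $\Lambda$ with probability at most $1/t!\le N^{-d^2}/2$. At most $b^{dj}\le N^{d^2}$ such subspaces are spanned by points of the box. We may therefore fix $\Lambda$, of size $\Delta\ge b^{d-j}/2$, in which every $t$ points have an affine hull of dimension at least $j$.

Let $\mathcal H$ consist of the hyperplanes

$$z_d=\beta+b^{-1}\sum_{i<d}\alpha_iz_i,\qquad \alpha\in\Lambda,\quad \beta\in\mathbb Z,\quad -(d-1)T\le\beta\le T-1.$$

The grid point $(bv,y)$ lies on such a hyperplane exactly when $\beta=y-\alpha'v$. This integer is in the permitted range unless the point is $u_0$, which gives (i). On a hyperplane $v$ determines $y$, which gives (ii).

For (iii), two hyperplanes with the same $\alpha$ are disjoint. If the $t$ slopes are distinct, subtracting the equations confines $v$ to an affine subspace of dimension at most $d-1-j$. This leaves at most $(a+1)^{d-1-j}$ points.

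For (iv), $y-\alpha'v-\beta$ is a nonzero integer, and the normal $(-\alpha/b,1)$ has length at most $\sqrt d$. ∎

### 5.2 The Example Functions

Let $m=d(d+3)/2-1$. Write a point of $\mathbb R^m$ as $x=(z,Z)$, where $z\in\mathbb R^d$ and $Z$ is a symmetric $d\times d$ matrix of trace zero. These matrices, with the Frobenius norm, are identified isometrically with $\mathbb R^{m-d}$. We work on the cube

$$X_T=[0,T]^d\times[-T/2,T/2]^{m-d}$$

and rescale later. Put

$$\theta=\frac1{4t},\qquad \eta=\theta^2,\qquad \zeta=N^{-1/2},\qquad \gamma=\frac{\zeta}{T^3}.$$

As $N$ grows, $\theta\to0$ and $\zeta=o(\eta^2)$. Define the trace-zero matrix

$$\Sigma(x)=\gamma^{-1}Z-zz'+d^{-1}\|z\|^2I.$$

On $X_T$ we have both $\|Z\|\le CT$ and $\|Z\|\le\gamma(\|\Sigma\|+dT^2)$. Multiplying,

$$\|Z\|^2\le C\zeta(1+\|\Sigma\|). \tag{4}$$

For $u\in\Gamma$, let $x_u\in X_T$ be the point with $z=u$ and $\Sigma=0$.

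Suppose $P(z)$ is $z'Dz$ plus an affine function, where $D$ is symmetric with trace $d$. Its *lift* is

$$\widehat P(x)=P(z)+\operatorname{tr}(D\Sigma(x))+\|Z\|^2.$$

The term $z'Dz$ cancels and is replaced by $\|z\|^2$, so $\widehat P$ is a paraboloid in $x$. Also $\widehat P(x_u)\ge P(u)$.

**Definition 5.1 (walls, lid, planks, decoys).**

*(i) Let $e$ range over the coordinate vectors $e_i$ and the vectors $e_i\pm e_{i'}$, $i<i'$. For each pair of consecutive values $l_1<l_2$ of $\{e'u:u\in\Gamma\}$ there is a wall $\widehat P+\eta$, where*

$$P(z)=d\,\|e\|^{-2}(e'z-l_1)(e'z-l_2).$$

*(ii) The lid is $\widehat P+\eta/2$, where $P(z)=\|z-u_0\|^2$.*

*(iii) The plank of $H\in\mathcal H$ is $\widehat P-\theta$, where $P(z)=d\operatorname{dist}(z,H)^2$.*

*(iv) Each set of $t$ planks has a decoy, equal to their average minus $\theta$.*

*A plank closes $u\in\Gamma_1$ if its hyperplane contains $u$. A decoy closes $u$ if all $t$ of its planks do. The walls and the lid close no point.*

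There are at most $2d^2T$ walls. We now add a separate constant in $[0,\zeta]$ to each member of this family, so that no $m+2$ members agree at any point. Almost every choice works: the linear parts of $m+2$ members have an affine dependence, and agreement at a point forces the same relation on their constant terms. We keep the same names for the shifted members.

**Lemma 5.2.** *The minimum of the walls is at most $\eta+C\zeta$ on $X_T$. If all walls are nonnegative at $x\in X_T$, then $\|\Sigma(x)\|\le C\eta$, and $\|z-u\|\le C\eta$ for a unique $u\in\Gamma$.*

*Proof.* For each direction $e$, some wall has $l_1\le e'z\le l_2$, because $\Gamma$ contains the corners of $[0,T]^d$. Let $\sigma_e$ be the distance from $e'z$ to the nearer of $l_1,l_2$. Since $l_2-l_1\ge1$, (4) bounds the value of this wall by

$$d\,\|e\|^{-2}\big(e'\Sigma e-\sigma_e/2\big)+\eta+C\zeta(1+\|\Sigma\|). \tag{5}$$

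If a symmetric matrix of trace zero has $e'\Sigma e\ge0$ in all our directions, its diagonal vanishes. The directions $e_i\pm e_{i'}$ then show that every entry vanishes. By compactness, some direction always has $e'\Sigma e\le-c\|\Sigma\|$. For this direction and large $N$, (5) is at most $\eta+C\zeta-c\|\Sigma\|/2$. This proves the first claim, and gives $\|\Sigma\|\le C\eta$ when all walls are nonnegative.

In that case (5) also gives $\sigma_{e_i}\le C\eta$ for every $i$. Since $\Gamma$ is a product of sets of integers, the last claim follows. ∎

When all walls are nonnegative at $x$, we say that $x$ is *in the hole of $u$*, with $u$ as in Lemma 5.2.

**Lemma 5.3.**

*(i) A plank which closes $u\in\Gamma_1$ is negative in the hole of $u$.*

*(ii) In the hole of $u_0$, the lid is at most $0.6\eta$, and all planks and decoys exceed $1/2$.*

*(iii) A member which does not close $u\in\Gamma_1$ is at least $\eta$ at $x_u$. Every member is at least $\eta/2$ at $x_{u_0}$.*

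*Proof.* (i) By Lemma 5.2 and (4), the plank is at most $C\eta-\theta<0$.

(ii) Since $\operatorname{tr}\Sigma=0$, the lid is at most $\eta/2+C\eta^2+C\zeta$. By Lemma 5.1(i) and (iv), all planks and decoys are at least $1-C\eta-2\theta$.

(iii) Use $\widehat P(x_u)\ge P(u)$ for $u\in\Gamma$. The walls are at least $\eta$. The lid is at least $\eta/2$, and at least 1 if $u\ne u_0$. A plank whose hyperplane misses $u$ is at least $1-\theta$. A decoy involving such a plank is at least $1/t-2\theta=2\theta$. ∎

We next pass to smooth functions. By compactness, choose $0<\kappa\le\min(\zeta,\epsilon T^2)$ so that at no point of $X_T$ do the values of $m+2$ members lie in an interval of length $\kappa$. Let $M\le C/\gamma$ bound the gradients of the affine parts of all members. Let $\chi$ be a smooth, even probability density supported in the ball of radius $r=\kappa/(4M)$. For a nonempty subfamily $\mathcal G$, put

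$$\phi_{\mathcal G}=\min_{g\in\mathcal G}g,\qquad F_{\mathcal G}=\|\cdot\|^2+(\phi_{\mathcal G}-\|\cdot\|^2)*\chi.$$

The convolved function is concave. So $F_{\mathcal G}$ is smooth and satisfies (1) with $K=1$. Jensen's inequality and the bound $M$ give

$$\phi_{\mathcal G}-\kappa\le F_{\mathcal G}\le\phi_{\mathcal G}. \tag{6}$$

Let $\mathcal K$ consist of the walls, the lid and the decoys. For $x\in X_T$, let $\mathcal A(x)$ be the set of all members $g$, including planks, with $g(x)\le\phi_{\mathcal K}(x)+\kappa$.

**Lemma 5.4 (what an evaluation reveals).** *The set $\mathcal A(x)$ contains at most $m+1$ members of $\mathcal K$ and fewer than $t$ planks. If $\mathcal G\supset\mathcal K\cap\mathcal A(x)$, then $F_{\mathcal G}=F_{\mathcal G\cap\mathcal A(x)}$ in a neighborhood of $x$.*

*Proof.* The first bound follows from the choice of $\kappa$. If $\mathcal A(x)$ contained $t$ planks, the value of their decoy at $x$ would be at most

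$$\phi_{\mathcal K}(x)+\kappa-\theta+\zeta<\phi_{\mathcal K}(x).$$

This is impossible, since the decoy belongs to $\mathcal K$.

Let $g_0\in\mathcal K$ attain $\phi_{\mathcal K}(x)$, so that $g_0\in\mathcal G\cap\mathcal A(x)$. For $g\notin\mathcal A(x)$, the function $g-g_0$ exceeds $\kappa$ at $x$ and has Lipschitz constant at most $2M$. It is therefore positive within distance $2r$ of $x$. Removing all such $g$ leaves $\phi_{\mathcal G}$ unchanged within distance $2r$, and $F_{\mathcal G}$ unchanged within distance $r$. ∎

Form a random set $S$ by including each plank independently with probability

$$q=\ln(100|\Gamma|)/\Delta\le C\lambda/b^{d-j}.$$

By (3), $q<1$. Call $S$ *good* if it closes every point of $\Gamma_1$ and $|S|\le100q|\mathcal H|$. The first condition fails with probability at most $|\Gamma|e^{-q\Delta}=0.01$. By Markov's inequality, the second also fails with probability at most $0.01$.

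**Lemma 5.5.** *There is a point $x_\star$ in the hole of $u_0$, independent of $S$, which maximizes $F_{\mathcal K\cup S}$ on $X_T$ for every good $S$. The maximum is $F_\star=F_{\mathcal K}(x_\star)\le0.6\eta$. For good $S$, some at most $N$ valid paraboloids have minimum at most $F_\star+\kappa$ on $X_T$.*

*Proof.* The hole of $u_0$ is compact and contains $x_{u_0}$. By Lemma 5.3(ii), at its points $\mathcal A(x)$ contains only walls and possibly the lid. So $F_{\mathcal K\cup S}=F_{\mathcal K}$ there. Let $x_\star$ maximize $F_{\mathcal K}$ on this hole. Lemma 5.3 and (6) give

$$0<\eta/2-\kappa\le F_\star\le0.6\eta.$$

Let $S$ be good. The walls, the lid and the members of $S$ are valid by (6), and there are at most $CT\lambda\le N$ of them. Outside the hole of $u_0$ their minimum is negative, by Lemmas 5.2 and 5.3(i). Hence $x_\star$ is a global maximizer. Inside that hole their minimum is $\phi_{\mathcal K}\le F_\star+\kappa$. ∎

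### 5.3 The Number of Evaluations

**Theorem 5.1 (lower bound).** *Let $d\ge2$, $1\le j\le d-1$ and $m\ge d(d+3)/2-1$. Let $N$ be sufficiently large in terms of $m$, and let $G\ge N^3$ and $0<\epsilon\le N^{-2}$. If a $(Q,R)$-verifier exists with $N\le R\le Q$, then*

$$\Big(\frac RN\Big)^{1/j}\Big(\frac QN\Big)^{1/(d-j)}\ge\frac{N}{(\ln N)^{11}}. \tag{7}$$

*If a $Q$-tester exists with $Q\ge N$, then (7) holds with $R=Q$.*

*Proof.* Suppose (7) fails. Take

$$a=\lceil\lambda^3(R/N)^{1/j}\rceil,\qquad b=\lfloor N/(a\lambda^2)\rfloor.$$

Then $N/(a\lambda^2)>\tfrac12\lambda^6(Q/N)^{1/(d-j)}$. So (3) holds, and

$$a^j\ge\lambda^3R/N,\qquad b^{d-j}\ge\lambda^5Q/N. \tag{8}$$

*Rescaling.* First let $m=d(d+3)/2-1$. Translate and shrink $X_T$ onto $X$, and divide function values by $T^2$. This preserves (1). Every $F_{\mathcal G}$ becomes a function with gradient at most $CT^2\sqrt N\le G/2$. Accuracy $\epsilon$ on $X$ corresponds to accuracy $\epsilon T^2$ on $X_T$. Since $\eta\ge c\lambda^{-2}$,

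$$\kappa\le\epsilon T^2\le\lambda^{-4}<\eta/6. \tag{9}$$

By Lemmas 2.1 and 5.5, a good $S$ gives a function $f\in\mathcal F(G)$ with $N(f,\epsilon)\le N$.

For larger $m$, add $\sum_i(\xi_i^2-2\xi_i)$ in the extra coordinates $\xi_i\in[0,1]$. This term has maximum zero at $\xi=0$ and equals each of its own tangent paraboloids. It preserves certificate sizes, reveals nothing, and keeps the gradient below $G$. We may therefore assume $m=d(d+3)/2-1$ and work on $X_T$.

*Few hidden planks are found.* Choose $S$ at random and run the algorithm on $F_{\mathcal K\cup S}$ with $\hat x=x_\star$. Whenever it evaluates at $x$, expose for each plank in $\mathcal A(x)$ whether it belongs to $S$.

Fix the algorithm's random choices. By Lemma 5.4, the exposed information determines every answer, and hence the next point evaluated. So each newly exposed plank belongs to $S$ with conditional probability $q$. If $S_1$ is the set of exposed members of $S$, then $E|S_1|\le qtQ$.

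With probability at least $0.99$, therefore, $|S_1|\le100qtQ$. Call this event $\mathcal E$. On $\mathcal E$, Lemma 5.1(ii), (3) and (8) show that $S_1$ closes at most a fraction

$$\frac{100qtQ}{T}\le\frac{C\lambda^4Q}{Nb^{d-j}}\le\frac C\lambda\le0.01$$

of $\Gamma_1$.

*The decoys close few holes.* Let $Y$ be any set of at most $R$ evaluated points. The sets $\mathcal A(y)$, $y\in Y$, contain at most $(m+1)R$ decoys. By Lemma 5.1(iii), these close at most a fraction

$$\frac{(m+1)R}{Ta^j}\le\frac C\lambda\le0.01$$

of $\Gamma_1$. Call $u\in\Gamma_1$ *open for $Y$* if no member of $(\mathcal K\cup S)\cap\mathcal A(y)$ closes it, for any $y\in Y$. On $\mathcal E$, for every such $Y$, at least a fraction $0.98$ of $\Gamma_1$ is open.

*An open hole could contain a higher maximum.* Obtain $\mathcal G_u$ from $\mathcal K\cup S$ by deleting all members which close $u$. No member of $\mathcal A(x_\star)$ is deleted, so $F_{\mathcal G_u}(x_\star)=F_\star$. By Lemma 5.3(iii), (6) and (9),

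$$F_{\mathcal G_u}(x_u)\ge\eta-\kappa\ge F_\star+\eta/3>F_\star+2\epsilon T^2. \tag{10}$$

If $u$ is open for $Y$, Lemma 5.4 shows that $F_{\mathcal G_u}$ and $F_{\mathcal K\cup S}$ agree near every point of $Y$.

*Verifiers.* Let $Y$ be the returned set. On $\mathcal E$, some $u$ is open for $Y$. The envelope $B_Y$ is then also an envelope of $F_{\mathcal G_u}$, and lies above that function. By (10), $Y$ is not a certificate of the required accuracy. Thus the verifier succeeds with probability at most $0.01$. But $S$ is good with probability at least $0.98$, so it must succeed with probability at least $0.98\cdot\frac23$. This is a contradiction.

*Testers.* Take $R=Q$ and let $Y$ contain all the evaluated points. Choose $u$ uniformly from $\Gamma_1$, independently of everything else. With probability at least $0.97$ it is open for $Y$, and then the runs on $F_{\mathcal K\cup S}$ and $F_{\mathcal G_u}$ with the same random choices are identical. The first run accepts with probability at least $0.98\cdot\frac23>0.65$. By (10), the second accepts with probability at most $1/3$. These differ by more than $0.03$, again a contradiction. ∎

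Lemma 5.4 concerns a whole neighborhood of the evaluated point. The theorem therefore remains true if an evaluation returns derivatives of all orders.

### 5.4 Dependence on the Dimension

An algorithm need not use its full allowance, and cannot keep more points than it evaluates. So Theorem 5.1 can always be applied with both $Q$ and $R$ replaced by $\max(Q,N)$.

**Corollary.** *Let $m\ge4$, let $N$ be large in terms of $m$, and let $G\ge N^3$ and $\epsilon\le N^{-2}$.*

*(i) Every $(Q,R)$-verifier with $R\ge N$ has $QR\ge N^3/(\ln N)^{11}$.*

*(ii) Let $d$ be the largest integer with $d(d+3)/2\le m+1$. Every verifier and every tester has*

$$Q\ge N^{\omega}/(\ln N)^C,\qquad\text{where}\quad \omega=1+\frac{\lfloor d^2/4\rfloor}{d}>\sqrt{m/8}.$$

*Proof.* For (i), use $d=2$ and $j=1$. If $R\le Q$, this is (7). If $Q<R$, the preceding remark gives $Q^2\ge N^3/(\ln N)^{11}$, which suffices.

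For (ii), use $j=\lfloor d/2\rfloor$ and the same remark. The maximality of $d$ gives $d>\sqrt{2m}-5/2$, so $\omega\ge1+d/4-1/8>\sqrt{m/8}$. ∎

For $m=4$ and $N\le R\le N^{3/2}$, take $k=\lceil N^2/R\rceil$ in Theorem 4.1. The algorithm makes at most $CL^4N^3/R$ evaluations and keeps at most $CL^3R$ of them. So (i) is sharp up to logarithms over this whole range. Finding any certificate costs about $N^{3/2}$ evaluations, and finding one of size about $N$ costs about $N^2$.

Table 1 lists the bounds in several dimensions. The lower bound 1 comes from the constant function, for which $N(f,\epsilon)$ and $N(f,2\epsilon)$ both have order $\epsilon^{-m/2}$.

**Table 1.** Exponent of $N$ in the worst-case number of evaluations of a verifier

| dimension $m$ | 1, 2 | 3 | 4 | 5, 6 | 8 | 13 |
|---|---|---|---|---|---|---|
| lower bound | 1 | 1 | 3/2 | 3/2 | 5/3 | 2 |
| upper bound | 1 | 3/2 | 3/2 | 2 | 5/2 | 4 |

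### 5.5 Comparison with an Unknown Maximizer

For comparison only, we apply the usual hidden-peak argument to the same walls.

**Proposition 5.1.** *Let $m\ge4$, let $N$ be large, and let $G=N^3$ and $\epsilon=N^{-2}$. Suppose an algorithm is given no maximizer, makes at most $Q$ evaluations, and with probability at least $2/3$ finds a point of value at least $f_\star-2\epsilon$ whenever $f\in\mathcal F(G)$ and $N(f,\epsilon)\le N$. Then $Q\ge cN^2/(\ln N)^4$.*

*Proof.* As before, it suffices to take $m=4$ and work on $X_T$. Use $d=2$, $b=1$ and $a=T=\lfloor N/\lambda^2\rfloor$, with no planks or decoys. Lemma 5.2 does not use the lower bound on $b$. Let $\mathcal K$ consist of the walls and a lid centered at every $u\in\Gamma$, shifted and smoothed as before. Let $F^u$ be the function obtained by omitting the lid at $u$.

The estimates of Lemma 5.3 give $F^u(x_u)\ge\eta-\kappa$, while $F^u\le0.6\eta$ outside the hole of $u$. By (9), a successful answer must lie in that hole. By Lemma 5.2, the walls alone certify $F^u$ to accuracy $C\zeta\le\epsilon T^2$, and there are fewer than $N$ of them.

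By the argument of Lemma 5.4, an evaluation distinguishes $F^u$ from $F_{\mathcal K}$ for at most five values of $u$. Comparing with the run on $F_{\mathcal K}$, the probability of success for uniform $u$ is at most $(5Q+1)/(T+1)^2$. ∎

In four dimensions, then, a perfect local search lowers the worst-case cost from at least $N^2$ to $N^{3/2}$, up to logarithms, and no choice of evaluation points lowers it further. The hard functions attain the bound (1) exactly and have large negative second derivatives. We claim no such lower bound when the second derivatives are also bounded below by a constant.
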